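# Revisiting Tensor Rank Conditions for Discrete Latent Variable Structures: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities of scientific interest are discrete and hidden, so their causal relations must be read from the contingency tables of their indicators. The main theorem of Chen et al. (2024) asserts that the tensor rank of such a table equals the least number of joint states of a set that d-separates its variables. **This theorem is false as stated, so it has no proof at full strength.** In a six-variable model meeting all its hypotheses, Strassen's identity gives rank at most 7, while every separating set has at least 8 states. We give a short proof of a corrected theorem: the formula holds whenever each variable has at most one parent. Among discrete latent structure models, no other graph satisfies it for all admissible distributions. The proof rests on one block-diagonal factorization, which also yields the identification theorems of Chen et al. for arbitrary latent graphs.

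## 1 Introduction

In psychology and the social sciences, traits such as anxiety or ability are studied through the answers to questionnaires. One wants to know which answers measure the same trait, and how the traits influence one another.

For linear models, these questions are answered by rank constraints on covariance matrices [2]. Trek separation describes such constraints graphically [3].

For discrete data, several tools are available. They include Kruskal's uniqueness theorem [4], ranks of flattenings on trees [5, 6], nonnegative ranks of probability matrices [7, 8, 9], and unfoldings in bipartite models [10]. Chen et al. [1] proposed a graphical criterion for the tensor rank in an arbitrary directed acyclic graph (DAG) and derived their identification results from it. The approach was later extended to mixed-type data [11]. Their argument for the criterion uses four auxiliary lemmas and a nested case analysis. We know of no earlier refutation.

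In this paper, we show that the criterion needs a restriction on the graph, and we prove the restricted criterion by a single induction. The closest earlier argument is that of Snyman, Fox and Bryant [6]. They compute the rank of a prescribed flattening on a tree whose variables all have the same number of states (see also [5]). Our factorization and induction adapt the proof of their Lemma 3. We allow unequal state spaces, and we construct the flattening and the separating set together, which gives the tensor rank without a min-cut theorem. Placing pure children on both sides of a matrix is an idea used in [2, 10].

The counterexample combines Strassen's identity [12] with the familiar description of matrix multiplication as a tensor network on a triangle (see [13]). Gaps between ranks and cuts are also known for other tensor networks [14].

We make three contributions. (1) We refute the criterion [1, Theorem 3.3]. (2) We prove it for forests, and show that this is the exact boundary among discrete latent structure models. (3) We prove the identification theorems of [1] without it, for any latent DAG and any numbers of latent states. Throughout, [1] means the arXiv version of June 2024.

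## 2 Discrete Latent Structure Model

A *discrete causal model* consists of a DAG $\mathcal G$ on $\mathbf V=\mathbf L\cup\mathbf X$, the latent and observed variables, and a strictly positive distribution $\mathbb P$. Each variable has finitely many states, and at least two. A *pure child* is an observed variable whose only neighbour is a latent parent.

**Definition 2.1 (Discrete latent structure model).** A discrete causal model is a *discrete LSM* if every observed variable is a pure child, every latent variable has at least three pure children, and every observed variable has more states than every latent variable.

**Assumption 2.2 (Markov).** $\mathbb P(\mathbf V)=\prod_{V\in\mathbf V}\mathbb P(V\mid \mathrm{Pa}_V)$.

**Assumption 2.3 (Faithfulness).** Every conditional independence in $\mathbb P$ is a d-separation in $\mathcal G$.

**Assumption 2.4 (Full rank).** The table $\mathbb P(V\mid\mathrm{Pa}_V)$ has linearly independent columns. The *strong form* requires this for every $V$, and the *weak form* only for observed $V$.

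The wording of [1] permits either form, so we treat both. Appendix B compares our conventions with those of [1].

**Our goal:** to determine when d-separation gives the tensor rank, with a proof that uses only the ranks of matrices.

| Symbol | Meaning |
|---|---|
| $\lVert\mathbf S\rVert$ | number of joint states of $\mathbf S$, which is the size of its support; $\lVert\emptyset\rVert=1$ |
| $\mathcal T_{(\mathbf X_p)}$ | joint probability table of $\mathbf X_p\subseteq\mathbf X$, with one mode per variable |
| $\mathbb P(\mathbf A;\mathbf B)$ | matrix of joint probabilities, with rows for the states of $\mathbf A$ and columns for those of $\mathbf B$ |
| $\mathbb P(\mathbf A\mid\mathbf B)$ | matrix of conditional probabilities, indexed in the same way |
| $\otimes$ | outer product of vectors, or Kronecker product of matrices |

*Table 1: Notation.*

## 3 Tensor Rank Condition with Graphical Criteria

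We first recall the two quantities being compared. The main proofs are in Appendix C.

**Definition 3.1 (Tensor rank [15]).** $\mathrm{Rank}(\mathcal T)$ is the least number of real outer products $\mathbf u_1\otimes\cdots\otimes\mathbf u_n$ with sum $\mathcal T$.

**Definition 3.2 (Separator).** A set $\mathbf S\subseteq\mathbf V$ is a *separator* of $\mathbf U\subseteq\mathbf V$ if it d-separates every two members of $\mathbf U\setminus\mathbf S$. We write $\sigma(\mathbf U)$ for the minimum of $\lVert\mathbf S\rVert$ over all separators.

Theorem 3.3 of [1] claims the following under Assumptions 2.2–2.4: for every set $\mathbf X_p$ of at least two observed variables and every $r>1$, we have $\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})=r$ if and only if $\sigma(\mathbf X_p)=r$. Each of the two quantities equals 1 exactly when the members of $\mathbf X_p$ are independent. The claim is therefore equivalent to

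$$\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})=\sigma(\mathbf X_p).\tag{1}$$

**Theorem 3.3 (Failure of the general criterion).** *Let $L_1,L_2,L_3$ be binary variables without parents. Let $X_1,X_2,X_3$ have four states each, with*

$$\mathrm{Pa}_{X_1}=\{L_1,L_2\},\qquad \mathrm{Pa}_{X_2}=\{L_2,L_3\},\qquad \mathrm{Pa}_{X_3}=\{L_3,L_1\}.$$

*Almost every choice of tables gives a positive distribution satisfying Assumptions 2.2, 2.3 and the strong form of 2.4. For every choice, $\mathbf X_p=\{X_1,X_2,X_3\}$ satisfies*

$$\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\le 7<8=\sigma(\mathbf X_p).$$

Thus (1) fails under both forms of Assumption 2.4, and no genericity assumption can repair it. We restrict the graph instead. Call $\mathcal G$ a *forest* if each variable has at most one parent.

**Theorem 3.4 (Graphical criterion on forests).** *Let $\mathcal G$ be a forest, and suppose that Assumption 2.2 and the strong form of 2.4 hold. Then (1) holds for every $\mathbf X_p$.*

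Faithfulness is not needed, the numbers of states may differ, and observed variables may lie anywhere in the forest. The idea is to find a variable $W$ that two members of $\mathbf X_p$ measure independently. Placing one of them in the rows of a matrix and the other in the columns splits the matrix into one block per state of $W$.

Sections 4.1 and 4.2 of [1] concern discrete LSMs whose latent variables all have $r$ states. There the strong form forces $r^{|\mathrm{Pa}_L|}\le r$ for each latent $L$, so the graph is a forest. This gives the following.

**Corollary 3.5 (Equal latent supports).** *In a discrete LSM whose latent variables have equally many states, Assumption 2.2 and the strong form of 2.4 imply (1) for every $\mathbf X_p$.*

Among discrete LSMs, Theorem 3.4 cannot be extended to any further graph.

**Proposition 3.6 (Sharpness).** *Fix the graph and state spaces of a discrete LSM, with $\lVert V\rVert\ge\lVert\mathrm{Pa}_V\rVert$ for all $V$, as the strong form requires. If the graph is not a forest, then (1) fails for some $\mathbf X_p$ and some positive distribution satisfying Assumptions 2.2, 2.3 and the strong form of 2.4.*

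The simulations of [1] include latent colliders with equal numbers of states, which are compatible only with the weak form. Formula (1) can fail on such graphs too.

**Example 3.7 (A latent collider).** Take a discrete LSM with binary latent variables $L_1\to L_2\leftarrow L_3$, and let $X_i$ be a child of $L_i$. The tensor $\mathcal T_{(X_1,X_2,X_3)}$ comes from a $2\times2\times2$ tensor by a linear map on each mode. Every real $2\times2\times2$ tensor has rank at most 3 [15, §3.1], so this one does too. The only variables lying on both paths from $X_2$ to $X_1$ and to $X_3$ are $L_2$ and $X_2$. Conditioning on either opens the path between $X_1$ and $X_3$. A separator therefore has at least two members, and $\sigma\ge4$.

Structure learning needs only the following case of the criterion, which holds in every DAG under the weak form.

**Theorem 3.8 (Graphical criterion for twice-measured sets).** *In a discrete causal model, suppose that Assumptions 2.2, 2.3 and the weak form of 2.4 hold. Let each member of $\mathbf S\subseteq\mathbf L$ have at least two pure children in $\mathbf X_p$. Then*

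$$\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\ge\lVert\mathbf S\rVert,$$

*with equality if and only if $\mathbf S$ is a separator of $\mathbf X_p$.*

## 4 Structure Learning of Discrete Latent Structure Model

In this section we consider a discrete LSM with an arbitrary latent DAG, under Assumptions 2.2, 2.3 and the weak form of 2.4. We recover Theorems 4.6, 4.7 and 4.9 of [1], together with their extensions to unequal state spaces.

### 4.1 Identification of the measurement model

**Theorem 4.1 (Identification of causal clusters).** *Let $X_i,X_j,X_k$ be distinct observed variables, and let $X_s$ range over the remaining observed variables.*

*(a) If every latent variable has $r$ states, the three share a parent if and only if $\mathcal T_{(X_i,X_j,X_k)}$ and every $\mathcal T_{(X_i,X_j,X_k,X_s)}$ have rank $r$.*

*(b) In general, let $\rho$ be the least rank of their three two-way tables. They share a parent if and only if every $\mathcal T_{(X_i,X_j,X_k,X_s)}$ has rank $\rho$.*

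*Merging the accepted triples that overlap gives the measurement model.*

These are the tests in Algorithms 1 and 3 of [1]. The number $r$ in (a) is the *largest* rank of a two-way table, by Theorem 3.8 and Lemma C.1. An arbitrary pair, as used in [1, Proposition 4.2], is not enough: children of independent latent variables give rank one.

### 4.2 Identification of the structure model

**Theorem 4.2 (d-separation among latent variables).** *Let $L_i,L_j$ be distinct latent variables outside $\mathbf L_p\subseteq\mathbf L$, with pure children $X_i,X_j$. Let $\mathbf X_{p1},\mathbf X_{p2}$ be disjoint sets of pure children of $\mathbf L_p$, each containing a child of every member. Then $\mathbf L_p$ d-separates $L_i$ and $L_j$ if and only if*

$$\mathrm{Rank}(\mathcal T_{(X_i,X_j,\mathbf X_{p1},\mathbf X_{p2})})=\lVert\mathbf L_p\rVert.$$

**Theorem 4.3 (Identification of the structure model).** *Given the measurement model, the PC algorithm with this test returns the Markov equivalence class of the latent DAG.*

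As usual, the PC algorithm must be allowed conditioning sets of any size. The cap in line 1 of [1, Algorithm 2] has to be lifted.

## 5 Discussion and Further Work

A rank formula valid in all DAGs would have to solve a hard algebraic problem. In Theorem 3.3, give the latent variables $q$ states and the observed variables $q^2$ states. With invertible tables, the tensor (2) below is then the $q\times q$ matrix multiplication tensor in suitable bases. A general formula would determine its rank for every $q$.

Our characterization of the graphs satisfying (1) is complete only for discrete LSMs under the strong form of Assumption 2.4. We leave open the corresponding question when observed variables may have several parents.

## 6 Conclusion

The smallest support of a separator bounds the tensor rank from above, but the two can differ. Under the strong full rank assumption they agree on forests, by one matrix factorization and one induction. The same factorization identifies the measurement model and the latent equivalence class in every discrete LSM satisfying the assumptions of Section 4.

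---

# Supplementary Material

## A Graphical Notations

A set $\mathbf S$ *blocks* a path with endpoints outside $\mathbf S$ if some non-collider on the path is in $\mathbf S$, or if some collider on it is outside $\mathbf S$ and has no descendant in $\mathbf S$. It *d-separates* two sets if it blocks every path between them. We use three standard results.

- Assumption 2.2 is equivalent to each variable being independent of its other non-descendants given its parents. It implies that every d-separation is a conditional independence [16].
- For a fixed DAG and fixed finite state spaces of size at least two, the tables that give an unfaithful distribution form a Lebesgue null set [17]. We use this only for counterexamples.
- Given correct answers to d-separation queries, the PC algorithm followed by Meek's orientation rules returns the Markov equivalence class [16, 18]. We use this only for Theorem 4.3.

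## B Discussion of the Assumptions

**Positivity.** Chen et al. require all marginal probabilities to be nonzero. They apply this to joint events in their Lemma D.4, and they count the support of a set as the product of its members' numbers of states. We accordingly take $\mathbb P$ to be strictly positive.

**Purity.** The proofs of [1, Propositions 4.2 and 4.5] treat every observed variable as a pure child, and our Definition 2.1 makes this explicit. Read literally, their definition also allows additional observed variables with several latent parents. Theorem 3.3 then applies within their model class: adding three four-state pure children to each $L_i$ does not change its proof.

**Separators.** A separator may meet $\mathbf X_p$, as in [1, Lemma D.3]. Forbidding this can only increase $\sigma$, so our counterexamples would remain valid.

**Faithfulness.** The assumption in [1] has a second clause: no set of latent variables has the same distribution as a set with smaller support. As written this is automatic, because equal distributions have equally many atoms.

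One might read the clause more strongly, as saying that no variable with fewer than $\sigma(\mathbf X_p)$ states, even one outside the graph, makes the members of $\mathbf X_p$ conditionally independent. Theorem 3.3 survives this reading. Take uniform $L_i$ and let each $X_i$ copy its parents. The distribution of $(X_1,X_2,X_3)$ has eight atoms, and any two coordinates determine the third. Every product distribution supported on these atoms is thus a point mass, so the distribution is not a mixture of seven product distributions. Such mixtures form a compact set. The same conclusion therefore holds for all nearby tables, almost all of which satisfy our assumptions.

**The gap in the original argument.** Case 2 of the "if" part of [1, Appendix D.1] infers a violation of the full rank assumption from a decomposition shorter than the one given by $\mathbf S$. However, a shorter decomposition need not arise by merging terms. In (3) below it is built from signed combinations of columns, while every table has full column rank.

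## C Proofs of Main Results

### C.1 Proof of Theorem 3.3

*Proof.* Outside a null set, the tables are positive, the three $4\times4$ tables are invertible, and the distribution is faithful (Appendix A).

The set $\{L_1,L_2,L_3\}$ is a separator with 8 states. Conversely, a separator must meet each of the three paths of the form $X_i\leftarrow L\to X_j$.

- If it contains no $X_i$, it contains all three latent variables.
- If it contains exactly one $X_i$, it also contains the common parent of the other two, and so has at least $4\cdot2$ states.
- If it contains two or more $X_i$, it has at least 16 states.

Hence $\sigma(\mathbf X_p)=8$.

For $a,b,c\in\{1,2\}$, define the vectors

$$\begin{aligned}
x_{ab}&=\mathbb P(L_1=a)\,\mathbb P(X_1\mid L_1=a,L_2=b),\\
y_{bc}&=\mathbb P(L_2=b)\,\mathbb P(X_2\mid L_2=b,L_3=c),\\
z_{ca}&=\mathbb P(L_3=c)\,\mathbb P(X_3\mid L_3=c,L_1=a).
\end{aligned}$$

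The Markov factorization gives

$$\mathcal T_{(\mathbf X_p)}=\sum_{a,b,c}x_{ab}\otimes y_{bc}\otimes z_{ca}.\tag{2}$$

By Strassen's identity [12], which can be checked by expanding, this sum equals

$$\begin{aligned}
&(x_{11}+x_{22})\otimes(y_{11}+y_{22})\otimes(z_{11}+z_{22})\\
&+(x_{21}+x_{22})\otimes y_{11}\otimes(z_{12}-z_{22})
 +x_{11}\otimes(y_{12}-y_{22})\otimes(z_{21}+z_{22})\\
&+x_{22}\otimes(y_{21}-y_{11})\otimes(z_{11}+z_{12})
 +(x_{11}+x_{12})\otimes y_{22}\otimes(z_{21}-z_{11})\\
&+(x_{21}-x_{11})\otimes(y_{11}+y_{12})\otimes z_{22}
 +(x_{12}-x_{22})\otimes(y_{21}+y_{22})\otimes z_{11}.
\end{aligned}\tag{3}$$

The rank is therefore at most 7. ∎

### C.2 Proof of Theorem 3.4

The proof uses Lemmas C.1 and C.2, which are proved immediately after it.

*Proof.* A forest has no colliders. So $\mathbf S$ is a separator of $\mathbf U$ exactly when it meets every path between two members of $\mathbf U$, endpoints included. We prove the following by induction on the number of variables.

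> For every forest and every $\mathbf U\subseteq\mathbf V$, there are a separator $\mathbf S$ of $\mathbf U$ and disjoint sets $\mathbf A,\mathbf B\subseteq\mathbf U$ such that $\operatorname{rank}\mathbb P(\mathbf A;\mathbf B)=\lVert\mathbf S\rVert$ for every positive Markov distribution whose tables have full column rank.

This suffices, since for $\mathbf U=\mathbf X_p$ Lemma C.1 then gives

$$\sigma(\mathbf X_p)\le\lVert\mathbf S\rVert=\operatorname{rank}\mathbb P(\mathbf A;\mathbf B)\le\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\le\sigma(\mathbf X_p).$$

If no tree contains two members of $\mathbf U$, take $\mathbf S=\mathbf A=\mathbf B=\emptyset$. Otherwise choose a lowest variable $W$ whose subtree $\mathbf D$, consisting of $W$ and its descendants, contains two members $Y,Z$ of $\mathbf U$. The subtree of each child of $W$ contains at most one member of $\mathbf U$. Therefore:

$(\ast)$ Every path from a member of $\mathbf U\cap\mathbf D$ to another member of $\mathbf U$, or to a variable outside $\mathbf D$, contains $W$.

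In particular, $Y$, $Z$ and $\mathbf V\setminus\mathbf D$ are mutually independent given $W$. The matrix $\mathbb P(Y\mid W)$ is the product of the tables along the directed path from $W$ to $Y$, or the identity if $Y=W$. It thus has full column rank, as does $\mathbb P(Z\mid W)$.

Given $W=w$, the distribution of $\mathbf V\setminus\mathbf D$ satisfies the same hypotheses on the forest $\mathcal G-\mathbf D$. It is positive. It is Markov because conditioning opens no path in a forest. For an edge $V'\to V$ of $\mathcal G-\mathbf D$, its table is

$$\mathbb P(v\mid v',w)=\begin{cases}\mathbb P(w\mid v)\,\mathbb P(v\mid v')\,/\,\mathbb P(w\mid v')&\text{if $W$ is a descendant of $V$},\\ \mathbb P(v\mid v')&\text{otherwise}.\end{cases}$$

This is the original table with rows and columns scaled by positive numbers, so it has full column rank.

Let $\mathbf S',\mathbf A',\mathbf B'$ be given by the induction hypothesis for $\mathcal G-\mathbf D$ and $\mathbf U\setminus\mathbf D$. Put

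$$\mathbf S=\mathbf S'\cup\{W\},\qquad\mathbf A=\mathbf A'\cup\{Y\},\qquad\mathbf B=\mathbf B'\cup\{Z\}.$$

By $(\ast)$, $\mathbf S$ is a separator of $\mathbf U$. By Lemma C.2,

$$\operatorname{rank}\mathbb P(\mathbf A;\mathbf B)=\sum_w\operatorname{rank}\mathbb P(\mathbf A';\mathbf B'\mid W=w)=\lVert W\rVert\,\lVert\mathbf S'\rVert=\lVert\mathbf S\rVert.\qquad∎$$

**Lemma C.1.** *In any DAG, under Assumption 2.2, all disjoint $\mathbf A,\mathbf B\subseteq\mathbf X_p$ satisfy*

$$\operatorname{rank}\mathbb P(\mathbf A;\mathbf B)\le\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\le\sigma(\mathbf X_p).$$

*Proof.* Summing out some modes and grouping the others into rows and columns turns an outer product into a matrix of rank at most one. This gives the first inequality.

Let $\mathbf S$ be a separator. It d-separates each member of $\mathbf X_p\setminus\mathbf S$ from the set of all the others, and the members of $\mathbf X_p\cap\mathbf S$ are constant given $\mathbf S$. Hence

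$$\mathcal T_{(\mathbf X_p)}=\sum_s\mathbb P(\mathbf S=s)\bigotimes_{X\in\mathbf X_p}\mathbb P(X\mid\mathbf S=s),$$

which is a sum of $\lVert\mathbf S\rVert$ outer products. ∎

**Lemma C.2.** *Let $\mathbf W,\mathbf Y,\mathbf Z,\mathbf A,\mathbf B$ be tuples of variables, possibly empty or overlapping, with every state of $\mathbf W$ of positive probability. Suppose that $\mathbf Y$, $\mathbf Z$ and $(\mathbf A,\mathbf B)$ are mutually independent given $\mathbf W$, and that $\mathbb P(\mathbf Y\mid\mathbf W)$ and $\mathbb P(\mathbf Z\mid\mathbf W)$ have full column rank. Then*

$$\operatorname{rank}\mathbb P(\mathbf Y,\mathbf A;\,\mathbf Z,\mathbf B)=\sum_w\operatorname{rank}\mathbb P(\mathbf A;\mathbf B\mid\mathbf W=w).$$

*Proof.* Let $\Delta$ be the block-diagonal matrix with blocks $\mathbb P(w)\,\mathbb P(\mathbf A;\mathbf B\mid\mathbf W=w)$. The identity $\mathbb P(y,a,z,b)=\sum_w\mathbb P(y\mid w)\,\mathbb P(w,a,b)\,\mathbb P(z\mid w)$ says that

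$$\mathbb P(\mathbf Y,\mathbf A;\,\mathbf Z,\mathbf B)=\big(\mathbb P(\mathbf Y\mid\mathbf W)\otimes I\big)\,\Delta\,\big(\mathbb P(\mathbf Z\mid\mathbf W)\otimes I\big)^{\!\top}.$$

The left factor is injective and the right factor is surjective, so the product has the same rank as $\Delta$. ∎

### C.3 Proof of Proposition 3.6

*Proof.* Some latent variable $L_3$ has two parents $L_1,L_2$. Put $\mathbf W=\mathbf L\setminus\{L_1,L_2\}$ and $t=\min(\lVert L_1\rVert,\lVert L_2\rVert)\ge2$. Let $\mathbf X_p$ consist of a pure child $X_1$ of $L_1$, a pure child $X_2$ of $L_2$, and two pure children of each member of $\mathbf W$.

For each $L\in\mathbf W$, a separator contains $L$ or one of its two chosen children, each of which has at least $\lVert L\rVert$ states. In particular it opens the collider on $X_1\leftarrow L_1\to L_3\leftarrow L_2\to X_2$, so it also contains one of the other four variables on this path. Thus $\sigma(\mathbf X_p)\ge t\lVert\mathbf W\rVert$.

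Given $\mathbf W=w$, the chosen children of $\mathbf W$ are independent of one another and of $(X_1,X_2)$. Moreover, $\mathbb P(X_1;X_2\mid w)$ factors through $\mathbb P(L_1;L_2\mid w)$. Hence

$$\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\le\sum_w\operatorname{rank}\mathbb P(L_1;L_2\mid\mathbf W=w).$$

Each summand is at most $t$. It remains to find an admissible distribution for which one summand is 1.

Fix a state $w_0$ of $\mathbf W$, and let $c_0$ be its $L_3$-coordinate. Put $m=\lVert L_3\rVert\ge\lVert\mathrm{Pa}_{L_3}\rVert\ge4$. Choose positive tables of full column rank for all variables other than $L_3$. Choose a positive table $Q$ for $L_3$ on its $m-1$ states other than $c_0$. By [17], we can make these choices so that the resulting distribution, in which $c_0$ never occurs, is faithful. Faithfulness persists under small changes of the tables, because each of the finitely many required dependences is witnessed by a nonzero value of a polynomial in their entries.

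Let $F(a,b)>0$ be the product of the tables of the latent variables other than $L_3$, evaluated at $(L_1,L_2,\mathbf W)=(a,b,w_0)$. Define a row vector $f$, indexed by the states $\pi$ of $\mathrm{Pa}_{L_3}$, as follows. Put $f(\pi)=u(a)/F(a,b)$ if $\pi$ agrees with $(a,b,w_0)$, and $f(\pi)=1$ if $\pi$ disagrees with $w_0$. Choose the numbers $u(a)>0$ so that $f$ is not constant.

The row space of $\binom fQ$ is spanned by $f$, the all-ones vector, and the first $m-2$ rows of $Q$. The first two vectors are independent, and the others can be perturbed freely. As $m\ge\lVert\mathrm{Pa}_{L_3}\rVert$, a small perturbation of $Q$ gives $\binom fQ$ full column rank. It does not change $F$ or $f$.

Now set

$$\mathbb P(L_3=c_0\mid\pi)=\varepsilon f(\pi),\qquad \mathbb P(L_3=c\mid\pi)=(1-\varepsilon f(\pi))\,Q(c\mid\pi)\quad(c\ne c_0).$$

For small $\varepsilon>0$ the distribution is positive and faithful. This table also has full column rank, since after dividing its row $c_0$ by $\varepsilon$ it tends to $\binom fQ$. Finally, $\mathbb P(a,b,w_0)=\varepsilon u(a)$, so the summand at $w_0$ is 1. ∎

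### C.4 Proof of Theorem 3.8

*Proof.* For each member of $\mathbf S$, choose two of its pure children in $\mathbf X_p$, and place one in $\mathbf Y$ and the other in $\mathbf Z$. The set $\mathbf S$ d-separates each of these children from all other variables outside $\mathbf S$. The matrices $\mathbb P(\mathbf Y\mid\mathbf S)$ and $\mathbb P(\mathbf Z\mid\mathbf S)$ are Kronecker products of matrices of full column rank, so they have full column rank. For disjoint $\mathbf A,\mathbf B\subseteq\mathbf X_p\setminus(\mathbf Y\cup\mathbf Z)$, possibly empty, Lemmas C.1 and C.2 give

$$\mathrm{Rank}(\mathcal T_{(\mathbf X_p)})\ge\sum_s\operatorname{rank}\mathbb P(\mathbf A;\mathbf B\mid\mathbf S=s)\ge\lVert\mathbf S\rVert.$$

If $\mathbf S$ is a separator, Lemma C.1 gives equality. Conversely, equality forces every summand to be 1, so $\mathbf A$ and $\mathbf B$ are independent given $\mathbf S$. Taking single variables for $\mathbf A$ and $\mathbf B$, faithfulness shows that $\mathbf S$ d-separates all the remaining pairs. ∎

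### C.5 Proof of Theorem 4.1

*Proof.* Suppose the three variables share a parent $L$. Then $\{L\}$ is a separator of each pair, triple and quadruple in the statement. By Theorem 3.8, all their tables have rank $\lVert L\rVert$.

Conversely, suppose the test is passed. Write $t=r$ in (a) and $t=\rho$ in (b). The parent of each of the three variables has at least $t$ states. In (b) this follows from Lemma C.1, since a parent separates its pure child from any other observed variable.

If there are exactly two distinct parents, choose for $X_s$ another child of the parent that occurs once. Theorem 3.8, with $\mathbf S$ the set of both parents, gives rank at least $2t$. This is a contradiction.

If there are three distinct parents $L_i,L_j,L_k$, choose for $X_s$ another child of $L_i$. Theorem 3.8 with $\mathbf S=\{L_i\}$ shows that $t=\lVert L_i\rVert\ge2$ and that $L_i$ d-separates $X_j$ and $X_k$. Hence $L_j$ and $L_k$ are independent given $L_i$. The same holds for every permutation of the indices. By positivity, the conditional distribution of each parent given the other two then depends on neither of them. The parents, and so also $X_i,X_j,X_k$, are mutually independent. Thus $\mathrm{Rank}(\mathcal T_{(X_i,X_j,X_k)})=\rho=1$, which contradicts $t\ge2$ in either test.

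The accepted triples are therefore exactly the triples with a common parent. Each latent variable has at least three pure children, so merging overlapping triples recovers its set of observed children. ∎

### C.6 Proof of Theorems 4.2 and 4.3

*Proof.* Apply Theorem 3.8 with $\mathbf S=\mathbf L_p$. Every pair containing a pure child of $\mathbf L_p$ is d-separated by $\mathbf L_p$. The only other pair is $X_i,X_j$. The paths between these two are the paths between $L_i$ and $L_j$, extended by one edge at each end, and $L_i,L_j$ are non-colliders outside $\mathbf L_p$. So $\mathbf L_p$ is a separator exactly when it d-separates $L_i$ and $L_j$. This proves Theorem 4.2.

By Theorem 3.8, each $\lVert L\rVert$ is the rank of the table of two pure children of $L$, so $\lVert\mathbf L_p\rVert$ is known from the observed distribution. No path between latent variables passes through an observed variable. The test therefore answers every d-separation query of the PC algorithm in the latent DAG, and Theorem 4.3 follows from the last result in Appendix A. ∎
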